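# How Much Conditioning Distortion Can Pairs of Conditions Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithm of the Conditional Vendi score exceeds averaged within-condition entropy by a gap $\Delta\ge0$. A recent lower bound on this gap compares two conditions at a time and can be summed only over disjoint pairs. We determine how far it can be improved. The conditioning law and kernel define an electrical network, and we prove $\Delta\ge-\log(1-J)$, where $J$ is the network energy of the square roots of the conditional states. This bound uses all pairs at once. For unit-diagonal kernels with finite marginal entropies, it covers noncommuting states and continuous conditions.

For a catalogue of $m$ conditions, the network is optimal in three senses. The best coefficient of a single squared trace distance is exactly twice an effective conductance. Every universally valid nonnegative combination of squared trace distances is at most $2J$. Finally, $\Delta\le2J\log(em/(2J))$, and every bound built from unitary invariants of pairs loses a factor of order $\log m$ in the worst case. With only four conditions, the new bound can exceed the disjoint-pair bound by an arbitrarily large factor.

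## 1 Introduction

When a prompt kernel treats two prompts as similar, part of the difference between their outputs is scored as diversity. Anonymous (2026) studies this distortion for the Conditional Vendi score of Jalali et al. (2026). Theorem 3.2 of that paper gives a lower bound from any one pair of conditions. Bounds from disjoint pairs may be added, but bounds from overlapping pairs may not. A catalogue with $\binom m2$ pairs is thus audited through at most $m/2$ of them. The coefficient is shown to be sharp for two equally likely conditions.

We ask what all the pairs certify together, and what no pairwise analysis can certify. Both answers involve one network, which can be computed before any output is generated.

1. **An all-pairs lower bound.** The gap is at least the energy $J$ of this network, with no dependence on dimension or catalogue size (Theorem 3.1). The proof rests on a remainder term for the differentiated Araki–Lieb–Thirring inequality.
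2. **Optimal coefficients.** For every finite catalogue, we find the exact coefficient for a single pair and the sharp quadratic bound for a single bounded witness. We characterise all valid nonnegative combinations of squared trace distances within a factor of two (Theorem 3.2).
3. **The limit of pairwise information.** For finite catalogues, $J$ determines the gap up to a logarithmic factor (Theorem 4.1). Two generators whose pairs are unitarily equivalent can have gaps differing by a factor of order $\log m$ (Proposition 4.3).

Section 5 gives a lower confidence bound from two outputs per condition. Logarithms are natural.

## 2 Setting and Related Work

We follow the setting of Anonymous (2026). Outputs and conditions have strongly measurable unit-norm features $\phi(x)$ and $\psi_y$ in separable Hilbert spaces, with kernels $k$ and $\ell$. Real spaces are complexified. Put
$$\rho_y=\mathbb E[\phi(X)\phi(X)^*\mid Y=y],\qquad \sigma_y=\psi_y\psi_y^*,\qquad \rho_{AB}=\mathbb E[\rho_Y\otimes\sigma_Y].$$
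The marginals $\rho_A,\rho_B$ are assumed to have finite entropy $S(\rho)=-\operatorname{Tr}\rho\log\rho$. The gap and the pairwise trace distances are
$$\Delta=S(\rho_{AB})-S(\rho_B)-\mathbb ES(\rho_Y),\qquad D_{yz}=\tfrac12\|\rho_y-\rho_z\|_1 .$$
We write $h_2$ for binary entropy.

A *finite catalogue* has $m\ge2$ conditions, weights $p_y>0$ and Gram matrix $L$. Let $D_p=\operatorname{diag}(p)$ and $\Gamma=D_p^{1/2}LD_p^{1/2}$. In this case Anonymous (2026) shows that $\Delta=I(A:Y\mid B)$ and that $\Delta\le C:=H(p)-S(\Gamma)$, with equality for orthogonal outputs. The lower bound we improve is
$$\Delta\ge2\lambda(|L_{yz}|)\frac{p_yp_z}{p_y+p_z}D_{yz}^2,\qquad \lambda(c)=1-\frac{1-c^2}{c}\operatorname{atanh}c. \tag{1}$$
The ratio $\lambda(c)/c^2$ increases strictly from $2/3$ to $1$ on $[0,1]$.

**The conditioning network.** For an independent copy $Y'$ of $Y$, define
$$\kappa(y,z)=\int_0^\infty\big|\langle\psi_y,(\rho_B+s)^{-1}\psi_z\rangle\big|^2ds,\qquad J=\tfrac12\,\mathbb E\Big[\kappa(Y,Y')\,\|\sqrt{\rho_Y}-\sqrt{\rho_{Y'}}\|_2^2\Big]. \tag{2}$$
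For a finite catalogue, the conductances of the network are
$$w_{yz}=p_yp_z\kappa(y,z)=\int_0^\infty\big|[\Gamma(\Gamma+s)^{-1}]_{yz}\big|^2ds. \tag{3}$$
These are the squared entries of the kernel ridge hat matrix, integrated over the ridge parameter. The matrix $w$ is symmetric with row sums $p_y$ (Lemma A.1).

For any symmetric weights $W$, write $\mathcal E_W(g)=\sum_{y<z}W_{yz}\|g_y-g_z\|^2$, and abbreviate $\mathcal E=\mathcal E_w$. Thus $J=\mathcal E(\sqrt\rho)$. The *effective conductance* between distinct conditions is
$$w^{\rm eff}_{yz}=\min\{\mathcal E(g):g\in\mathbb R^m,\ g_y-g_z=1\}.$$

**Relation to earlier work.** Bach (2022) observed that kernel entropies fail the usual conditional chain rule. The classical model for Theorem 3.1 is the inequality of Miclo (1997), which bounds the entropy lost in one Markov step below by a Dirichlet form of a square root. Müller-Hermes et al. (2016) extend discrete-time log-Sobolev estimates to doubly stochastic quantum channels. Gao et al. (2022) and Gao & Guo (2026) study relative-entropy contraction towards a fixed-point algebra. Our bound instead keeps a separate term for each pair of conditions.

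For a constant conditioning kernel, Theorem 3.1 reduces to the known cutoff-rate bound on Holevo information (see Holevo, 2000). Kolchinsky & Tracey (2017) give related pairwise bounds for classical mixtures. The weights $w$ are the confusion probabilities of the integral form of the pretty good measurement used by Beigi & Tomamichel (2023). The form $\mathcal E$ measures the loss of the Bogoliubov–Kubo–Mori metric under $y\mapsto\sigma_y$.

General lower bounds on conditional mutual information come from recovery maps (Wilde, 2015; Junge et al., 2018; Sutter et al., 2017), and we borrow their interpolation method. Section 6 shows that the measured recovery bound can miss an arbitrarily large factor here. Yang (2026) completes that bound to an identity, whose terms involve complex powers of the whole joint state. Our exact coefficients use the integral formulas of Frenkel (2023) and Hirche & Tomamichel (2024).

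## 3 A lower bound from all pairs

Bound (1) assesses the overlap of a pair after the rest of the catalogue has been removed. The resolvent in (2) assesses it in the presence of every other condition. With this change, the contributions of overlapping pairs can be added.

**Theorem 3.1 (All-pairs bound).** *For any conditioning law satisfying the assumptions of Section 2,*
$$\Delta\ \ge\ -\log(1-J)\ \ge\ J\ \ge\ \tfrac12\,\mathbb E\big[\kappa(Y,Y')D_{YY'}^2\big]. \tag{4}$$
*For a finite catalogue, the last term is $\sum_{y<z}w_{yz}D_{yz}^2$. The first inequality is an equality when $m$ equally likely conditions have $\rho_B=I_d/d$ and mutually orthogonal outputs. In that case $J=1-d/m$.*

Such catalogues are unit-norm tight frames, which exist for all $d\le m$. The function $-\log(1-J)$ is therefore attained at every rational $J\in[0,1)$.

The proof, in Appendix A, starts from an identity. For $U=\Gamma\otimes I$ and $V=\bigoplus_y\rho_y$,
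$$\Delta=\frac{d}{dq}\Big[\operatorname{Tr}U^qV^q-\operatorname{Tr}(V^{1/2}UV^{1/2})^q\Big]_{q=1}.$$
The bracket is the deficit in the Araki–Lieb–Thirring inequality (Araki, 1990). We bound its derivative through an expression that is quadratic in $\sqrt V$, and such an expression splits over pairs.

The theorem also gives an equality criterion for continuous conditions. Since $s\langle\psi_y,(\rho_B+s)^{-1}\psi_z\rangle\to\ell(y,z)$ as $s\to\infty$, nonzero overlap implies $\kappa(y,z)>0$. For a kernel with no zeros, such as the Gaussian, $\Delta=0$ therefore holds exactly when $\rho_Y$ is almost surely constant.

**Could other weights do better?** Fix a finite catalogue. Call symmetric nonnegative weights $W$ *valid* if $\Delta\ge\sum_{y<z}W_{yz}D_{yz}^2$ for every ensemble of conditional states. A *coin ensemble* has $\rho_y=\operatorname{diag}(\mu_y,1-\mu_y)$.

**Theorem 3.2 (Optimal coefficients).** *Fix any finite catalogue.*

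*(a) For every ensemble and every effect $0\le M\le I$,*
$$\Delta\ge2\sum_{y<z}w_{yz}\big(\operatorname{Tr}M\rho_y-\operatorname{Tr}M\rho_z\big)^2. \tag{5}$$
*This is sharp in every direction. For each $g\in\mathbb R^m$, the coins $\mu_y=\frac12+\varepsilon g_y$ have $\Delta=2\varepsilon^2\mathcal E(g)(1+O(\varepsilon^2))$.*

*(b) For each pair $y\ne z$, the largest $b$ such that $\Delta\ge bD_{yz}^2$ for all ensembles is $2w^{\rm eff}_{yz}$.*

*(c) In the order of quadratic forms on $\mathbb R^m$,*
$$\mathcal E_W\le\mathcal E\quad\Longrightarrow\quad W\text{ is valid}\quad\Longrightarrow\quad\mathcal E_W\le2\mathcal E .$$
*The last condition is equivalent to validity over coin ensembles. Every valid $W$ satisfies $\sum_{y<z}W_{yz}D_{yz}^2\le2J$ on every ensemble.*

Appendix B gives the proof. By (c), no choice of valid weights can certify more than $2J$, even if it is tailored to the generator. Part (c) also makes the equality criterion quantitative. If $\gamma$ is the spectral gap of the walk $w_{yz}/p_y$, the best constant in $\Delta\ge b\sum_{y<z}p_yp_zD_{yz}^2$ lies in $[\gamma,2\gamma]$.

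For two conditions with weights $q,1-q$ and overlap $c>0$, part (b) gives the optimal bound
$$\Delta\ge2q(1-q)\,\frac{c^2\lambda(\xi)}{\xi^2}\,D_{12}^2,\qquad \xi=\sqrt{1-4q(1-q)(1-c^2)}. \tag{6}$$
It agrees with (1) at $q=1/2$ and is strictly stronger when $q\ne1/2$ and $c<1$. The factor $c^2\lambda(\xi)/\xi^2$ appears as a local curvature in Anonymous (2026, Eq. 18), where it is replaced by its minimum over priors. Inequality (6) shows that its value at the actual prior is valid at every separation.

## 4 Pairs determine the gap only up to a logarithm

Theorem 3.2 compares $J$ with other pair certificates. We now compare it with the gap itself.

**Theorem 4.1 (Reverse bound).** *For a finite catalogue, let $r=\operatorname{rank}\rho_A\in[2,\infty]$ and $N=\min\{m,r^2\}$. Put $\delta=\sum_{y,z}w_{yz}[1-(\operatorname{Tr}\sqrt{\rho_y}\sqrt{\rho_z})^2]$. Then*
$$J\le\Delta\le\delta\log\frac{eN}{\delta}\le2J\log\frac{eN}{2J}, \tag{7}$$
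*where the upper bounds are zero when $J=0$.*

The upper bound measures the conditioning register and applies a Fano argument (Appendix C). Together with Theorem 3.1, it shows that one measurement, chosen from $(p,L)$ alone, is nearly optimal for every generator. This parallels the near-optimality of the pretty good measurement for state discrimination (Barnum & Knill, 2002).

Orthogonal outputs attain the input-only certificate $C$. Any fixed pairwise separation already brings the gap within a logarithm of it.

**Corollary 4.2 (Separated outputs).** *If a finite catalogue has $C>0$ and $D_{yz}\ge D$ for all $y\ne z$, then*
$$\frac{D^2C}{4\log(em/C)}\le\Delta\le C.$$

Both logarithms in (7) are needed. Two equally likely, nearby pure states under a constant conditioning kernel have $\Delta\sim(J/2)\log(1/J)$. The factor $\log m$ persists even if $J$ is replaced by any other pairwise statistic.

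**Proposition 4.3 (Equivalent pairs, different gaps).** *For every finite catalogue there are two ensembles $(\rho_y)$ and $(\rho'_y)$ of diagonal states such that each pair $(\rho_y,\rho_z)$ is jointly unitarily equivalent to $(\rho'_y,\rho'_z)$, while*
$$\Delta=C/2,\qquad \Delta'\le\log2 .$$

The two ensembles share all their within-condition spectra, trace distances, fidelities and pairwise relative entropies. A universally valid lower bound that uses only $(p,L)$ and unitary invariants of pairs must report at most $\log2$ on both.

Now take uniform weights and $L=\frac12(I+\mathbf 1\mathbf 1^\top)$, which is a Gaussian kernel on equidistant points. The entropy-of-mixing bound gives $S(\Gamma)\le\log2+\frac12\log m$. Hence $\Delta\ge\frac14\log m-\frac12\log2$, and every such lower bound loses a factor of order $\log m$.

## 5 Finite samples

The trace distance is hard to estimate, but it dominates a distance with an unbiased kernel estimator. For a finite catalogue, let $\Lambda=D_p-w$ be the network Laplacian and put $d_y=p_y-w_{yy}$. At each condition draw $2n$ outputs $X_{yj},X'_{yj}$, $1\le j\le n$, with all draws independent. Set
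$$\widehat T=\frac1{2n}\sum_{j=1}^n\sum_{y,z}\Lambda_{yz}\,|k(X_{yj},X'_{zj})|^2 .$$

**Proposition 5.1 (Population certificate).** *Fix the catalogue and both kernels before sampling. For $n\ge1$ and $0<\alpha<1$, with probability at least $1-\alpha$,*
$$\Delta\ge\widehat T-\|d\|_2\sqrt{\log(1/\alpha)/n}.$$
*For uniform weights, the allowance is at most $\sqrt{\log(1/\alpha)/(mn)}$.*

No rank bound or learned witness is needed. With uniform weights and two outputs per condition, the allowance vanishes as the catalogue grows. The mean of $\widehat T$ is $\frac12\sum_{y<z}w_{yz}\|\rho_y-\rho_z\|_2^2$. This can be much smaller than $J$ for highly mixed states, so a nonpositive certificate does not establish small distortion. The proof is in Appendix D.

## 6 Exact comparisons

The calculations below use
$$\int_0^\infty\Big(\frac a{a+s}-\frac b{b+s}\Big)^2ds=a+b-\frac{2ab\log(a/b)}{a-b}. \tag{8}$$

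**Four conditions give an unbounded improvement.** Take uniform weights, $0<\varepsilon<1$, and
$$\psi_{1,2}=\sqrt{1-\varepsilon}\,e_1\pm\sqrt\varepsilon\,e_3,\qquad\psi_{3,4}=\sqrt{1-\varepsilon}\,e_2\pm\sqrt\varepsilon\,e_3 .$$
Let $\rho_1=\rho_2$ and $\rho_3=\rho_4$ be at trace distance $D$. Each of the four cross pairs has absolute overlap $\varepsilon$. Even the sum of (1) over all six pairs is only $\lambda(\varepsilon)D^2\le\varepsilon^2D^2$.

Here $\rho_B=\operatorname{diag}(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$, so each cross pair has $\kappa=\int_0^\infty\varepsilon^2(\varepsilon+s)^{-2}ds=\varepsilon$. Theorem 3.1 gives $\Delta\ge\varepsilon D^2/4$, which is larger by a factor of at least $1/(4\varepsilon)$. If the two output states are orthogonal, the true gap is $\varepsilon\log2$ and $J=\varepsilon/2$.

**Gaussian kernels give a factor of order $m$.** Take equally weighted, equidistant conditions with common overlap $c=1/(m+1)$, and let all $D_{yz}=D$. The matrix $\Gamma$ has eigenvalue $2c$ on the constant vector and eigenvalue $c$ on its complement. By (3) and (8),
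$$w_{yz}=\frac{3-4\log2}{m^2(m+1)}\qquad(y\ne z).$$
Any sum of (1) over disjoint pairs is at most $c^2D^2/2$. The last term of (4) exceeds this by a factor of at least $(3-4\log2)(m-1/m)$.

**The recovery bound has the wrong order.** Let $\omega=\sum_yp_y|y\rangle\langle y|\otimes\rho_y\otimes\sigma_y$. Sutter et al. (2017) prove that $I(A:Y\mid B)$ is at least the measured relative entropy between $\omega$ and
$$\int\beta_0(t)\,\omega_{YB}^{(1+it)/2}\rho_B^{-(1+it)/2}\rho_{AB}\,\rho_B^{-(1-it)/2}\omega_{YB}^{(1-it)/2}dt,$$
where $\beta_0$ is the density defined in Appendix A. By Lemma A.1, this recovered state is $\omega$ with each $\rho_y$ replaced by $\sum_zw_{yz}\rho_z/p_y$.

Consider two equally likely conditions with overlap $c$ and coins $\frac12\pm\varepsilon$. Since $w_{12}=\lambda(c)/4$, the recovered coins are $\frac12\pm(1-\lambda(c))\varepsilon$. As $\varepsilon\to0$,
$$\Delta\sim2\lambda(c)\varepsilon^2,\qquad J\sim\lambda(c)\varepsilon^2,\qquad\text{recovery bound}\sim2\lambda(c)^2\varepsilon^2 .$$
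As the kernel is sharpened, the recovery bound captures a vanishing fraction of the gap, while $J$ captures half.

## 7 Discussion and Limitations

The restriction to disjoint pairs disappears once raw overlaps are replaced by network conductances. For a finite catalogue, further improvement of pair bounds is limited. The single-pair coefficient is exact, weighted sums of squared trace distances can gain at most a factor of two over $J$, and no pairwise invariant removes the worst-case factor $\log m$.

We do not close the factor of two in Theorem 3.2(c). In particular, we prove $\Delta\ge2\sum_{y<z}w_{yz}D_{yz}^2$ for coin ensembles and for two conditions, but only the coefficient one in general. The optimality statements range over arbitrary conditional states, so a restricted output feature map may permit stronger bounds. Our examples are analytic, and we have not evaluated the certificate on pretrained generators.

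## References

Anonymous. When does Conditional Vendi measure posterior diversity? Submitted to ICLR 2027, 2026.

H. Araki. On an inequality of Lieb and Thirring. *Letters in Mathematical Physics*, 19, 1990.

F. Bach. Information theory with kernel methods. arXiv:2202.08545, 2022.

H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *Journal of Mathematical Physics*, 43, 2002.

S. Beigi and M. Tomamichel. Lower bounds on error exponents via a new quantum decoder. Preprint, 2023.

P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7, 2023.

L. Gao and J. Guo. Tight entropy contraction beyond detailed balance. arXiv:2609.24953, 2026.

L. Gao, M. Junge, N. LaRacuente, and H. Li. Complete order and relative entropy decay rates. arXiv:2209.11684, 2022.

C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Communications in Mathematical Physics*, 405, 2024.

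I. I. Hirschman. A convexity theorem for certain groups of transformations. *Journal d'Analyse Mathématique*, 2, 1952.

A. S. Holevo. Reliability function of general classical-quantum channel. *IEEE Transactions on Information Theory*, 46, 2000.

M. Jalali, A. Ospanov, A. Gohari, and F. Farnia. Conditional Vendi score: Prompt-aware diversity evaluation for generative AI models and LLMs. *AISTATS*, 2026.

M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Annales Henri Poincaré*, 19, 2018.

A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. *Entropy*, 19, 2017.

L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.

A. Müller-Hermes, D. Stilck França, and M. M. Wolf. Entropy production of doubly stochastic quantum channels. *Journal of Mathematical Physics*, 57, 2016.

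D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017.

M. M. Wilde. Recoverability in quantum information theory. *Proceedings of the Royal Society A*, 471, 2015.

T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.

## A The all-pairs bound

### A.1 Network identities

For $0<\theta<1$, define probability densities on $\mathbb R$ by
$$\beta_\theta(t)=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)},\qquad\beta_0(t)=\frac{\pi}{2(\cosh\pi t+1)}.$$
By Scheffé's lemma, $\beta_\theta\to\beta_0$ in $L^1$ as $\theta\downarrow0$. The limit is a logistic density, with $\int\beta_0(t)e^{itx}dt=x/\sinh x$.

**Lemma A.1.** *For almost every $y$, $\mathbb E\,\kappa(y,Y')=1$. For a finite catalogue, (3) holds and, with powers taken on supports,*
$$w_{yz}=\int\beta_0(t)\big|[\Gamma^{(1+it)/2}]_{yz}\big|^2dt=p_yp_z\int\beta_0(t)\big|\langle\psi_y,\rho_B^{-(1+it)/2}\psi_z\rangle\big|^2dt. \tag{9}$$

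*Proof.* By Tonelli's theorem,
$$\mathbb E\,\kappa(y,Y')=\int_0^\infty\langle\psi_y,\rho_B(\rho_B+s)^{-2}\psi_y\rangle\,ds.$$
This is the squared norm of the projection of $\psi_y$ onto the support of $\rho_B$, which is one almost surely.

For a finite catalogue, define $F$ by $Fe_y=\sqrt{p_y}\psi_y$. Then $F^*F=\Gamma$, $FF^*=\rho_B$ and $F^*f(\rho_B)F=\Gamma f(\Gamma)$. This gives (3) and, since $\beta_0$ is even, the second equality in (9).

Write $\Gamma=\sum_i\gamma_i\Pi_i$ over its positive eigenvalues. Both (3) and the first integral in (9) have the form $\sum_{i,j}c_{ij}(\Pi_i)_{yz}\overline{(\Pi_j)_{yz}}$. The respective coefficients are
$$\frac{\gamma_i\gamma_j\log(\gamma_i/\gamma_j)}{\gamma_i-\gamma_j}\qquad\text{and}\qquad\sqrt{\gamma_i\gamma_j}\,\frac{x}{\sinh x},\quad x=\tfrac12\log\frac{\gamma_i}{\gamma_j},$$
both read as $\gamma_i$ when $i=j$. They agree because $\sinh x=(\gamma_i-\gamma_j)/(2\sqrt{\gamma_i\gamma_j})$. □

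### A.2 A trace inequality

We use the following theorem of Hirschman (1952), also stated in Sutter et al. (2017). If $f$ is bounded and continuous on $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside, then for $0<\theta<1$,
$$\log|f(\theta)|\le\int\Big[(1-\theta)\beta_{1-\theta}(t)\log|f(it)|+\theta\beta_\theta(t)\log|f(1+it)|\Big]dt. \tag{10}$$

**Lemma A.2.** *Let $U,V$ be positive definite matrices with $\operatorname{Tr}UV=1$, and put $\tau=V^{1/2}UV^{1/2}$. Then*
$$\operatorname{Tr}(VU\log U)+\operatorname{Tr}(UV\log V)+S(\tau)\ \ge\ -\log\int\beta_0(t)\,\big\|V^{1/4}U^{(1+it)/2}V^{1/4}\big\|_2^2\,dt .$$

*Proof.* Call the left side $\Theta$. The function
$$f(\zeta)=\operatorname{Tr}\big[\tau^{\zeta/2}\,V^{1/2-\zeta/4}\,U^{1-\zeta/2}\,V^{1/2-\zeta/4}\big]$$
is entire and bounded on the strip. It has $f(0)=1$ and
$$f'(0)=\tfrac12\operatorname{Tr}\tau\log\tau-\tfrac12\operatorname{Tr}(UV\log V)-\tfrac12\operatorname{Tr}(VU\log U)=-\Theta/2 .$$

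Imaginary powers are unitary. On the left boundary, Hölder's inequality therefore gives
$$|f(it)|\le\big\|V^{1/2}U^{1/2}\,U^{-it/2}\,U^{1/2}V^{1/2}\big\|_1\le\|V^{1/2}U^{1/2}\|_2^2=1 .$$
On the right boundary, $\|\tau^{(1+it)/2}\|_2=1$, so Cauchy–Schwarz gives
$$|f(1+it)|^2\le a(t):=\big\|V^{1/4}U^{(1-it)/2}V^{1/4}\big\|_2^2 .$$
By (10) and Jensen's inequality,
$$\frac1\theta\log|f(\theta)|\le\frac12\log\int\beta_\theta(t)a(t)\,dt .$$
As $\theta\downarrow0$, the left side tends to $-\Theta/2$. The function $a$ is bounded, so the integral tends to $\int\beta_0a$. Substituting $t\mapsto-t$ completes the proof. □

### A.3 Proof of Theorem 3.1

Write $a_{yz}=\operatorname{Tr}\sqrt{\rho_y}\sqrt{\rho_z}$, so that $\|\sqrt{\rho_y}-\sqrt{\rho_z}\|_2^2=2(1-a_{yz})$. Applying Hölder's inequality to
$$\rho_y-\rho_z=\sqrt{\rho_y}(\sqrt{\rho_y}-\sqrt{\rho_z})+(\sqrt{\rho_y}-\sqrt{\rho_z})\sqrt{\rho_z}$$
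gives
$$D_{yz}\le\|\sqrt{\rho_y}-\sqrt{\rho_z}\|_2 . \tag{11}$$
It therefore suffices to prove
$$J\le1-e^{-\Delta}. \tag{12}$$

*Step 1: the nonsingular finite case.* Suppose that the catalogue and output dimension are finite, and that $\Gamma$ and all $\rho_y$ are positive definite. Take $U=\Gamma\otimes I$ and $V=\bigoplus_y\rho_y$. Then $\operatorname{Tr}UV=1$ and
$$\operatorname{Tr}(VU\log U)=-S(\rho_B),\qquad\operatorname{Tr}(UV\log V)=-\sum_yp_yS(\rho_y).$$
Up to the order of tensor factors, $\rho_{AB}=(F\otimes I)V(F\otimes I)^*$, which has the same nonzero spectrum as $\tau$. Hence $\Theta=\Delta$.

The $(y,z)$ block of $V^{1/4}U^{(1+it)/2}V^{1/4}$ is $[\Gamma^{(1+it)/2}]_{yz}\,\rho_y^{1/4}\rho_z^{1/4}$, and $\|\rho_y^{1/4}\rho_z^{1/4}\|_2^2=a_{yz}$. By (9), the integral in Lemma A.2 equals $\sum_{y,z}w_{yz}a_{yz}=1-J$. This proves (12).

*Step 2: passage to limits.* Suppose that a sequence of models satisfies (12) and that $\Delta_n\to\Delta$. Suppose also that, almost surely, $\psi_y^{(n)}\to\psi_y$ in norm and $\rho_y^{(n)}\to\rho_y$ in trace norm. Dominated convergence gives $\rho_B^{(n)}\to\rho_B$, so the resolvents converge for each $s>0$. The square roots converge by the Powers–Størmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$. Fatou's lemma in $(y,z,s)$ gives $J\le\liminf J_n$, so the limiting model satisfies (12).

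*Step 3: finite-dimensional features.* Entropy is continuous and bounded in finite dimension. For a finite catalogue with output dimension $r$, apply Step 2 to
$$\sqrt{1-\varepsilon}\,\psi_y\oplus\sqrt\varepsilon\,e_y,\qquad(1-\varepsilon)\rho_y+\varepsilon I/r$$
as $\varepsilon\downarrow0$. This removes the nonsingularity assumption. For an arbitrary conditioning law, approximate $y\mapsto(\rho_y,\psi_y)$ by measurable maps taking finitely many values among states and unit vectors. Each approximation has the same $\Delta$ and $J$ as the finite catalogue of its values. Step 2 applies again.

*Step 4: infinite-dimensional features.* Let $R$ be either $A$ or $B$. Let $P$ project onto the leading $n$ eigenvectors of $\rho_R$, and put
$$Q=I-P,\qquad\varepsilon=\operatorname{Tr}Q\rho_R,\qquad v=\varepsilon S(Q\rho_RQ/\varepsilon),$$
with $v=0$ if $\varepsilon=0$. Since $S(\rho_R)<\infty$, both $\varepsilon$ and $v$ tend to zero as $n\to\infty$.

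The channel $\mathcal N(X)=PXP\oplus\operatorname{Tr}(QX)$ first pinches by $\{P,Q\}$ and then discards $R$ in the $Q$ block. Applied to $\rho_{AB}$ or $\rho_R$, the pinching raises entropy by at most $h_2(\varepsilon)$. The second operation changes entropy by at most $v$, because $|S(RR')-S(R')|\le S(R)$ for any bipartite state.

Suppose first that $A$ is finite-dimensional, and take $R=B$. Replace $\psi_y$ by the unit vector $P\psi_y\oplus\|Q\psi_y\|$. Pinching its state gives $\mathcal N(\sigma_y)$, so each of $S(\rho_{AB})$ and $S(\rho_B)$ changes by at most $2h_2(\varepsilon)+v$. Almost surely $\psi_y$ lies in the support of $\rho_B$, so the new features converge to the old. Steps 2 and 3 give (12).

For general $A$, take $R=A$ and replace $\rho_y$ by $\mathcal N(\rho_y)$. With $\varepsilon_y=\operatorname{Tr}Q\rho_y$, its entropy changes by at most $h_2(\varepsilon_y)+\varepsilon_yS(Q\rho_yQ/\varepsilon_y)$. This expression is concave in $\rho_y$, so its mean is at most $h_2(\varepsilon)+v$. Thus $\Delta_n\to\Delta$. Almost surely $\rho_y$ is supported in the support of $\rho_A$, so $\mathcal N(\rho_y)\to\rho_y$. Step 2 gives (12).

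*Equality.* If $\rho_B=I_d/d$, then $\kappa(y,y)=d$. For uniform weights and orthogonal outputs, $1-J=\sum_yw_{yy}=d/m$, while $\Delta=C=\log(m/d)$. □

## B Optimal coefficients

### B.1 Coin ensembles

**Lemma B.1.** *For a finite catalogue and $g\in(-1,1)^m$, the coins $\mu_y=(1+g_y)/2$ satisfy*
$$\frac{\mathcal E(g)}2\le\Delta\le\frac{\mathcal E(g)}{2(1-\|g\|_\infty^2)} .$$
*The lower bound extends to $g\in[-1,1]^m$ by continuity.*

*Proof.* For a positive definite matrix $\sigma$ and a Hermitian matrix $X$ with $-\sigma<X<\sigma$, put $\eta(x)=x\log x$ and define
$$\begin{aligned}
\Psi(\sigma,X)&=\tfrac12\operatorname{Tr}\eta(\sigma+X)+\tfrac12\operatorname{Tr}\eta(\sigma-X)-\operatorname{Tr}\eta(\sigma),\\
Z_s&=(\sigma+s)^{-1/2}X(\sigma+s)^{-1/2},\\
T(u)&=\operatorname{Tr}(X-u\sigma)_++\operatorname{Tr}(-X-u\sigma)_+ .
\end{aligned}$$
We first show that
$$\Psi(\sigma,X)=\int_0^1\frac{T(u)}{1-u^2}\,du,\qquad\frac12\int_0^\infty\operatorname{Tr}Z_s^2\,ds=\int_0^1T(u)\,du . \tag{13}$$
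These are symmetrised forms of the formulas of Frenkel (2023) and Hirche & Tomamichel (2024). We include a derivation.

Expanding $\eta$ around $s$ shows that $\Psi(\sigma+s,X)=O(1/s)$ as $s\to\infty$. Its derivative in $s$ is $\frac12\log\det(I-Z_s^2)$. Hence $\Psi(\sigma,X)=\int_0^\infty\operatorname{Tr}f(Z_s)\,ds$ for $f(u)=-\frac12\log(1-u^2)$.

For this $f$, and also for $f(u)=u^2/2$, we have $\operatorname{Tr}f(Z_s)=\int_0^1f'(u)\,n_s(u)\,du$, where $n_s(u)$ counts the eigenvalues of $Z_s$ with modulus above $u$. The matrix $\pm Z_s-u$ is congruent to $\pm X-u\sigma-us$. By Sylvester's law of inertia, $n_s(u)$ is the total number of eigenvalues of $X-u\sigma$ and $-X-u\sigma$ above $us$. Therefore $\int_0^\infty n_s(u)\,ds=T(u)/u$, and Tonelli's theorem gives (13).

Apply (13) to two pairs. The first is $(D_p,D_p\operatorname{diag}g)$. The second is $(\rho_B,X)$ on the span of the conditioning features, with $X=\sum_yp_yg_y\sigma_y$. Call their functions $T_0$ and $T_1$.

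The joint state of the coins is $\frac12(\rho_B+X)\oplus\frac12(\rho_B-X)$, so
$$S(\rho_{AB})-S(\rho_B)=\log2-\Psi(\rho_B,X),\qquad\mathbb ES(\rho_Y)=\log2-\Psi(D_p,D_p\operatorname{diag}g).$$
The two values of $\int_0^\infty\operatorname{Tr}Z_s^2\,ds$ are $\sum_yp_yg_y^2$ and $\sum_{y,z}w_{yz}g_yg_z$, whose difference is $\mathcal E(g)$. With $K=T_0-T_1$, we obtain
$$\Delta=\int_0^1\frac{K(u)}{1-u^2}\,du,\qquad\frac{\mathcal E(g)}2=\int_0^1K(u)\,du. \tag{14}$$

Finally, $\pm X-u\rho_B\le\sum_yp_y(\pm g_y-u)_+\sigma_y$, and $\operatorname{Tr}(\cdot)_+$ is monotone. Thus
$$0\le T_1(u)\le\sum_yp_y(|g_y|-u)_+=T_0(u).$$
So $K\ge0$, and $K(u)=0$ for $u\ge\|g\|_\infty$. Both bounds follow from (14). □

### B.2 Proof of Theorem 3.2

(a) Measuring $A$ with $\{M,I-M\}$ produces the coins $\mu_y=\operatorname{Tr}M\rho_y$ and cannot increase $I(A:Y\mid B)$. Lemma B.1 with $g=2\mu-1$ gives (5). Applying both bounds of the lemma to $2\varepsilon g$ gives the expansion.

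(b) Let $M$ project onto the positive part of $\rho_y-\rho_z$. Then $\mu_y-\mu_z=D_{yz}$, and (5) gives $\Delta\ge2\mathcal E(\mu)\ge2w^{\rm eff}_{yz}D_{yz}^2$. Conversely, let $g$ attain the minimum defining $w^{\rm eff}_{yz}$. The coins $\frac12+\varepsilon g$ have $D_{yz}=\varepsilon$ and $\Delta/\varepsilon^2\to2w^{\rm eff}_{yz}$.

(c) An inequality between quadratic forms on $\mathbb R^m$ extends, coordinate by coordinate, to functions with values in a real Hilbert space. We use the space of Hermitian Hilbert–Schmidt operators. If $\mathcal E_W\le\mathcal E$, then (11) and Theorem 3.1 give
$$\sum_{y<z}W_{yz}D_{yz}^2\le\mathcal E_W(\sqrt\rho)\le J\le\Delta .$$

For coins, $\sum_{y<z}W_{yz}D_{yz}^2=\mathcal E_W(\mu)$. The expansion in (a) shows that validity over coins forces $\mathcal E_W\le2\mathcal E$, and (5) gives the converse. In particular, every valid $W$ satisfies $\sum_{y<z}W_{yz}D_{yz}^2\le\mathcal E_W(\sqrt\rho)\le2J$. □

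*Derivation of (6).* For $m=2$ we have $w^{\rm eff}_{12}=w_{12}$, and $\Gamma$ has eigenvalues $\gamma_\pm=(1\pm\xi)/2$. For any function $f$, $f(\Gamma)_{12}=\Gamma_{12}[f(\gamma_+)-f(\gamma_-)]/\xi$. The integral (8) at $(\gamma_+,\gamma_-)$ equals $\lambda(\xi)$. Since $|\Gamma_{12}|^2=q(1-q)c^2$, equation (3) gives $w_{12}=q(1-q)c^2\lambda(\xi)/\xi^2$.

## C The limit of pairwise information

### C.1 Proof of Theorem 4.1

The positive operators
$$M_z=p_z\int_0^\infty(\rho_B+s)^{-1}\sigma_z(\rho_B+s)^{-1}ds$$
sum to the identity on the support of $\rho_B$. Measuring $B$ with them gives an outcome $Z$ with $\Pr(Y=y,Z=z)=w_{yz}$. Put $q_{y|z}=w_{yz}/p_z$. Data processing gives $I(A:B)\ge I(A:Z)$, or equivalently
$$\Delta\le\sum_zp_z\chi_z,\qquad\chi_z=S\Big(\sum_yq_{y|z}\rho_y\Big)-\sum_yq_{y|z}S(\rho_y).$$

Regard $\sqrt{\rho_y}$ as a unit vector $u_y$ in Hilbert–Schmidt space. It purifies $\rho_y$. The Holevo quantity cannot increase under partial trace, so $\chi_z\le S(\sum_yq_{y|z}u_yu_y^*)$.

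The vectors $u_y$ span a space of dimension at most $N$. In an orthonormal basis of this space containing $u_z$, the mixture has diagonal entry $1-\delta_z:=\sum_yq_{y|z}a_{yz}^2$ at $u_z$. The entropy of a state is at most that of its diagonal, so
$$\chi_z\le h_2(\delta_z)+\delta_z\log N\le\delta_z\log(eN/\delta_z).$$

The function $x\log(eN/x)$ is concave and increasing on $[0,N]$. Moreover $\sum_zp_z\delta_z=\delta$, and $\delta\le2J\le2\le N$ because $1-a^2\le2(1-a)$. This proves both upper bounds. The lower bound is Theorem 3.1. □

### C.2 Proof of Corollary 4.2

Put $\theta=\sum_{y\ne z}w_{yz}$. Theorem 3.1 gives $\Delta\ge D^2\theta/2$. Orthogonal pure outputs on the same catalogue have gap $C$ and $\delta=\theta$, so Theorem 4.1 gives $C\le\theta\log(em/\theta)$.

Let $b=\log(em/C)\ge1$ and $\theta_0=C/(2b)$. Then
$$\theta_0\log(em/\theta_0)=\frac{C}{2b}\big(b+\log(2b)\big)<C.$$
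Monotonicity of $x\log(em/x)$ on $[0,m]$ forces $\theta>\theta_0$, which proves the lower bound. The upper bound is the certificate recalled in Section 2. □

### C.3 Proof of Proposition 4.3

Give distinct output atoms orthogonal features. For the first ensemble, take disjoint sets $\mathcal S_0,\mathcal S_1,\dots,\mathcal S_m$ of $2^{m-2}$ atoms each, and let $\rho_y$ be uniform on $\mathcal S_0\cup\mathcal S_y$. For the second, index atoms by the subsets of $\{1,\dots,m\}$, and let $\rho'_y$ be uniform on the subsets containing $y$.

In both ensembles, each state is uniform on $2^{m-1}$ atoms and any two states share exactly $2^{m-2}$ atoms. After embedding both in a common space, a permutation of atoms therefore maps $(\rho_y,\rho_z)$ to $(\rho'_y,\rho'_z)$. Both ensembles have averaged conditional entropy $(m-1)\log2$.

Apart from a maximally mixed tensor factor of dimension $2^{m-2}$, the first joint state is $\frac12\rho_B\oplus\bigoplus_y\frac12p_y\sigma_y$. Its total entropy is
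$$(m-1)\log2+\tfrac12S(\rho_B)+\tfrac12H(p),$$
so $\Delta=C/2$. The second output marginal is supported on at most $2^m$ atoms. Subadditivity gives $\Delta'\le S(\rho'_A)-(m-1)\log2\le\log2$. □

## D The population certificate

*Proof of Proposition 5.1.* Independence gives $\mathbb E|k(X_{yj},X'_{zj})|^2=\operatorname{Tr}\rho_y\rho_z$, including when $y=z$. The positive and negative parts of $\rho_y-\rho_z$ each have trace $D_{yz}$, so $\|\rho_y-\rho_z\|_2^2\le2D_{yz}^2$. By Theorem 3.1,
$$\mathbb E\widehat T=\frac12\sum_{y<z}w_{yz}\|\rho_y-\rho_z\|_2^2\le\sum_{y<z}w_{yz}D_{yz}^2\le\Delta .$$

Row $y$ of $\Lambda$ has diagonal entry $d_y$, and its other entries are nonpositive with sum $-d_y$. Since $0\le|k|^2\le1$, the terms of $\widehat T$ containing $X_{yj}$ have total value in $[-d_y/(2n),d_y/(2n)]$. Replacing that draw changes $\widehat T$ by at most $d_y/n$. By symmetry of $\Lambda$, the same holds for $X'_{yj}$.

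The squares of these bounds sum to $2\|d\|_2^2/n$. McDiarmid's bounded-difference inequality gives
$$\Pr(\widehat T-\mathbb E\widehat T>t)\le\exp(-nt^2/\|d\|_2^2),$$
and setting the right side equal to $\alpha$ proves the claim. If $d=0$, then $\widehat T=0$ and the claim is immediate. For uniform weights, $\|d\|_2\le\|p\|_2=m^{-1/2}$. □
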